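# Approximating the Entropy of Large Alphabets with an Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many independent samples are needed to approximate, within a factor $\alpha<1$, the entropy of a distribution on $q$ symbols. Brautbar and Samorodnitsky introduced the effective alphabet size $q_{ef}$ of a distribution. For $\alpha\le 1/2$ they gave a procedure which is not told $q_{ef}$ and uses $\widetilde O(\exp\{\alpha^{1/4}\log^{3/4}q\,\log^{1/4}q_{ef}\})$ samples.

We determine the optimal number of samples up to a constant factor, jointly in $q$, $q_{ef}$ and $\alpha$. For fixed $\alpha$ its logarithm has order $\sqrt{\log q\,\log q_{ef}}$. A single sequential procedure attains the optimum, and it is also optimal for every higher effective alphabet size.

As a special case we obtain the worst-case complexity of multiplicative entropy approximation, a problem posed by Batu, Dasgupta, Kumar and Rubinfeld. For fixed $\alpha$ and entropy at least one bit it was known to be $q^{\alpha+o(1)}$. We show that it is $\Theta(q^{\alpha}/\log^{2-\alpha}q)$.

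## 1 Introduction

### 1.1 Background

**Entropy and its moments**

Let $P=(p_a)$ be a distribution on $q$ symbols. Its $k$-th entropy moment is $H_k(P)=\sum_a p_a\ln^k(1/p_a)$, and $H=H_1$ is its entropy. We use natural logarithms and write $h=\ln 2$ for one bit. For an integer $k\ge2$, the $k$-th *effective alphabet size* [3] is
$$q_{ef}^{(k)}(P)=\exp\left\{(H_k/H)^{1/(k-1)}\right\}.$$
It does not depend on the base of the logarithm, and it is nondecreasing in $k$ by Hölder's inequality. We write $q_{ef}=q_{ef}^{(2)}$.

**The setting**

Multiplicative approximation requires a lower bound on the entropy. As in [3], we work with the set $\mathcal P_q$ of distributions on $q$ symbols with $H\ge h$. Let $\mathcal P_q(k,K)$ consist of those $P\in\mathcal P_q$ with $q_{ef}^{(k)}(P)\le K$.

**Definition 1.1:** An *$\alpha$-procedure* is given $q$ and $\alpha$. It reads independent samples from $P$ (at least one), decides when to stop, and outputs a number $\hat H$. For every $P\in\mathcal P_q$ it must satisfy
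$$\hat H\le H(P)\le \hat H/\alpha$$
with probability at least $2/3$. Its *cost* on $P$ is the expected number of samples it reads. ∎

We assume $\alpha>1/\log_2q$, since otherwise $\hat H=h$ is always correct.

**Motivation**

If a bound $q_{ef}\le K$ is promised, then for $\alpha\le1/2$ about $K^\alpha$ samples suffice, and even the empirical entropy works [3]. Without the promise the empirical entropy is just as accurate, but the observer does not know when it has become so. A procedure has to establish this from the data. We ask for the least possible cost on $\mathcal P_q(k,K)$ of a procedure that is correct on all of $\mathcal P_q$.

### 1.2 Approximation of entropy

We group the earlier results by the type of guarantee.

1. *Additive error $\epsilon$.* The sample complexity is $\Theta\big(\frac{q}{\epsilon\ln q}+\frac{\ln^2q}{\epsilon^2}\big)$ [12, 9, 14]. Hao and Orlitsky [8] show that $n$ samples essentially match the empirical entropy of order $n\ln n$ samples, for every distribution. Cohen et al. [4] give empirical error bounds when a bound on an entropy moment is known.

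2. *Additive error and bounded entropy.* Han, Jiao and Weissman [7] find the order of the minimax error when $H\le\bar H$. For $\epsilon\ll\bar H/\ln q$ the sample complexity is of order $\frac q{\epsilon\ln q}+\frac{\bar H\ln q}{\epsilon^2}$. For $\epsilon\gg\bar H/\ln q$ they show that $O(q^{1-\epsilon/\bar H}/\bar H)$ samples suffice. This is $O(q^\alpha)$ when $\bar H$ is constant and $\epsilon=(1-\alpha)\bar H$. In this second range, knowing the error up to a constant does not determine the order of the sample size.

3. *Multiplicative error, worst case.* Batu et al. [1] use $\widetilde O(q^{(1+\eta)\alpha})$ samples when $H=\Omega(1/\eta)$. The bound $\widetilde O(q^\alpha)$ on $\mathcal P_q$ is given in [3]. P. Valiant [13] proved a lower bound of $q^{\alpha-o(1)}$. See also the comparison in [6].

4. *Multiplicative error, unknown effective alphabet size.* The closest result to ours is the main result of [3].

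   **Theorem 1.2** ([3], Theorem 1.13 and Corollary 1.14): *For $\alpha\le1/2$, a procedure given only $q$ and $\alpha$ obtains a factor-$\alpha$ approximation from $\widetilde O(\exp\{\alpha^{1/4}\log^{3/4}q\,\log^{1/4}q_{ef}\})$ samples.*

   We know of no later improvement of this dependence on $q$ and $q_{ef}$, and of no lower bound in terms of both.

### 1.3 Our results

The answer is expressed through the root of one equation.

**Definition 1.3:** For $k\ge2$ and $3\le K\le\infty$, put
$$\theta=\frac1\alpha-1,\qquad D=\ln^{k-1}K-h^{k-1},\qquad g(x)=\max\{x,\;x^k/D\}.$$
Let $\lambda>0$ be the solution of
$$e^\lambda=\frac q\theta\,(1+G)\,e^{-G},\qquad\text{where } G=\theta g(\lambda). \tag{1}$$
Set
$$S=\frac{e^\lambda}{(1+\lambda)(1+\min\{\lambda,G\})},\qquad \mathcal N=S+\frac{\ln\min\{K,q\}}{\theta^2}.\qquad ∎$$

The solution exists and is unique, because the right side of (1) decreases in $\lambda$ and exceeds $1$ at $\lambda=0$.

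Here is an informal reading of (1). A member of $\mathcal P_q(k,K)$ with one bit of entropy can put mass $r\approx h/g(\lambda)$ on symbols of probability $e^{-\lambda}$. Spreading this mass over the whole alphabet adds $r(\ln(q/r)-\lambda)$ to the entropy. For $G\ge1$, equation (1) says that this increase is about the permitted error $\theta h$.

**Theorem 1.4:** *Let $k\ge2$. There are constants $c,C,q_0>0$, depending only on $k$, such that the following hold for all $q\ge q_0$, $1/\log_2q<\alpha<1$ and $3\le K\le\infty$.*

1. *The procedure of section 3, which is given only $q$ and $\alpha$, is an $\alpha$-procedure with success probability at least $9/10$. Its cost on every $P\in\mathcal P_q(k,K)$ is at most $C\mathcal N$.*
2. *Every $\alpha$-procedure has cost at least $c\mathcal N$ on some $P\in\mathcal P_q(k,K)$.*

For a fixed factor the bound has a closed form.

**Corollary 1.5:** *Fix $0<\alpha<1$. Let $3\le K<\infty$, $D=\ln(K/2)$ and $Q=\ln(q\ln q)$. The optimal cost on distributions with $q_{ef}\le K$ is $\Theta_\alpha(e^\Lambda/\Lambda^2)$, where*
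$$\Lambda=\min\left\{\alpha Q,\ \frac{\sqrt{D^2+4\theta DQ}-D}{2\theta}\right\}\le\sqrt{\frac{\alpha}{1-\alpha}\,DQ}.$$

For $\alpha\le1/2$, the geometric mean of the bounds $\alpha Q$ and $\sqrt{DQ/\theta}$ gives $\Lambda\le(\alpha/2)^{1/4}Q^{3/4}D^{1/4}$. So the exponent of theorem 1.2 is improved for every $K$. It is improved by an unbounded factor when $\ln K=o(\ln q)$.

**Example 1.6:** Take $\alpha=1/2$ and $q_{ef}\le4$. The bound of theorem 1.2 is $\exp\{\Theta(\log^{3/4}q)\}$. The optimal cost is $\Theta\big(2^{\sqrt{\log_2q}}/\log q\big)$. ∎

Taking $K=\infty$ closes the gap in item 3 above.

**Corollary 1.7:** *Fix $\alpha_0>0$. Uniformly for $\alpha_0\le\alpha<1$, the number of samples necessary and sufficient for a factor-$\alpha$ approximation on $\mathcal P_q$ is*
$$\Theta\left(\frac{q^\alpha}{(1-\alpha)\ln^{2-\alpha}q}+\frac{\ln q}{(1-\alpha)^2}\right).$$
*This holds both for sequential procedures and for samples of fixed size.*

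For $1-\alpha=O(1/\ln q)$ this is the relative-error counterpart of the rate in [7]. For fixed $\alpha$ it is smaller than $q^\alpha$ by more than a full logarithmic factor.

*Methods and their sources.* Truncating $\ln(1/p_a)$, and bounding the remainder through the mass of the rare symbols, comes from [1, 3]. The sequential approach is from [3]. Our estimators start from the digamma estimator [5, 10]. We correct it by an entire function with small Taylor coefficients, a way of gaining a factor $\ln n$ that is used in [11, 8]. The lower bound uses moment matching under Poisson sampling, in the form developed in [14, 9], and a two-point argument as in [7].

The new ingredient is a pair of bounds on $H$ which use the slope of a smoothing kernel at zero, and not only its width. They account for the second factor in the denominator of $S$. The lower bound obtains the same factor from moment-matched variables that are each nearly constant.

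### 1.4 Discussion

The procedure of [3] first estimates $q_{ef}$ and then chooses a sample size. Our main procedure computes intervals that contain $H$ for every distribution, and stops when one is short enough. The effective alphabet size enters only the analysis, which is why one procedure serves all $k$ and $K$.

The lower bound shows that ignorance of $q_{ef}$ has a real price. For constant $K$ and fixed $\alpha\le1/2$, the promise $q_{ef}\le K$ makes the cost independent of $q$. Without the promise the cost is $\exp\{\Theta(\sqrt{\ln q})\}$. Our optimality claims concern the classes $\mathcal P_q(k,K)$, and individual members may be easier. We have not tried to make the constants small.

## 2 Effective alphabet size and bounds on the entropy

In this section we define three functionals of $P$ which bound $H$ from both sides. We relate them to the effective alphabet size, and then estimate them from a sample. The three propositions are proved in the Appendix.

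Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $k$, and are absolute in statements that do not involve $k$. We will use the facts that $g(x)/x$ is nondecreasing and that $D>0.4$. In particular $x\le g(x)\le3x^k$ for $x\ge1$.

**Definition 2.1:** Let $n\ge2$ and $\ell\ge1$ be real numbers, and put $m=\ell n$. For $z>0$ let
$$\phi(z)=\frac{6(\sqrt z-\sin\sqrt z)}{z^{3/2}},\qquad W(z)=e^{-z/\ell}\phi(z),\qquad B(z)=\int_z^\infty\frac{W(x)}x\,dx .$$
Draw a symbol $a$ from $P$, and set $Y=\ln(1/p_a)$ and $Z=mp_a$. Define
$$T=\mathbf E[Y-B(Z)],\qquad \rho=\mathbf E\,W(Z),\qquad \tau=\mathbf E[W(Z)\phi(Z)].\qquad ∎$$

Roughly, $T$ is the entropy truncated at probability $1/m$, and $\rho$ is the mass below that threshold. We have $0\le\tau\le\rho$. If $\tau$ is close to $\rho$, then most of this mass lies far below the threshold.

**Proposition 2.2:** *There is an absolute constant $C_0$ such that, for every $P$ on $q$ symbols and all $s,A\ge0$, we have $L(s)\le H\le U(A)$, where*
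$$L(s)=T+(s-C_0)\rho-e^s(\rho-\tau),\qquad U(A)=T+A\tau+C_0\rho+e^{-A}q/m .$$
*Moreover, $\rho\le Cq/m$ and $0\le H-T\le Cq/m$.*

A bound on the effective alphabet size forces $L(s)$ to be large compared with $\rho$.

**Proposition 2.3:** *Let $P\in\mathcal P_q(k,K)$ and $\mu=s+\ln m$. If $\mu\ge C$ and $0\le s\le\ln\mu$, then*
$$L(s)\ge(1-C/\mu)\,g(\mu)\,\rho-e^s(\rho-\tau)-e^{-\mu/3}.$$

These two statements are deterministic. The third one is probabilistic.

**Proposition 2.4:** *From a sample whose size is Poisson with mean $n$, one can compute unbiased estimators $\hat T,\hat\rho,\hat\tau$ of $T,\rho,\tau$. Each has variance at most*
$$\frac Cn\left(1+\min\{H_2,\ln^2n\}\right)+Ce^{16\ell}\min\left\{\frac1n,\frac q{n^2}\right\}.$$

## 3 Sequential entropy approximation

We now prove the first part of theorem 1.4. The procedure has two branches, chosen according to the known value of $\theta$.

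**The main branch: $\theta\ge q^{-1/4}$**

Run stages $n=n_0,2n_0,4n_0,\dots$, where $n_0$ is a large absolute constant. At stage $n$ put
$$\ell=1+\frac{\ln n}{100},\qquad \delta=n^{-1/4}.$$
Compute $\hat T,\hat\rho,\hat\tau$ from a fresh sample of Poisson size with mean $n$, and form
$$\hat L(s)=\hat T+(s-C_0)\hat\rho-e^s(\hat\rho-\hat\tau)-(C_0+3)e^s\delta,$$
$$\hat U(A)=\hat T+A\hat\tau+C_0\hat\rho+e^{-A}q/m+(1+A+C_0)\delta .$$
If some $s,A\ge0$ satisfy
$$\hat U(A)\le(1+\theta)\max\{\hat L(s),h\},$$
stop and output $\max\{\hat L(s),h\}$. Each of $\hat L,\hat U$ is an affine function plus a multiple of an exponential, so this test can be carried out in closed form.

Call a stage *accurate* if its three estimates are within $\delta$ of their means. By proposition 2.4 the variances are $O(n^{-0.8})$, so stage $n$ is inaccurate with probability $O(n^{-0.3})$. Choose $n_0$ so that these probabilities sum to at most $1/10$.

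At an accurate stage,
$$\hat L(s)\le L(s)\le H\le U(A)\le\hat U(A)$$
for all $s,A\ge0$. Since $H\ge h$ and $1+\theta=1/\alpha$, an output at such a stage is correct.

**Lemma 3.1:** *There is a constant $C_1$, depending only on $k$, such that on $P\in\mathcal P_q(k,K)$ the test succeeds at every accurate stage with $n\ge C_1S$.*

Assume the lemma, and let $n_1$ be the first stage with $n_1\ge C_1S$. Then $n_1=O(S)$, because $S\ge c$. Stage $2^in_1$ is reached with probability at most $10^{-i}$, so the cost is $O(S)$. The case $K=\infty$ shows that the procedure stops almost surely on all of $\mathcal P_q$. It is therefore correct with probability at least $9/10$.

**Proof** (of lemma 3.1): Of (1) we use only the inequality
$$qe^{-\lambda-G}\le\theta/(1+G). \tag{2}$$
It remains true when $\lambda$ is increased and $G=\theta g(\lambda)$ is updated. Replacing $\lambda$ by $\max\{\lambda,4\}$ changes $S$ by a bounded factor, so we assume $\lambda\ge4$.

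For large $C_1$ we have $\ln n\ge\lambda/2$, and hence $\ell\ge(1+\lambda)/200$. Also $\ell\le n^{1/4}$. Thus
$$m\ge\frac{C_1}{200}\cdot\frac{e^\lambda}{1+\min\{\lambda,G\}},\qquad \delta\le m^{-1/5}. \tag{3}$$
At an accurate stage, $L(s)-\hat L(s)\le Ce^s\delta$ and $\hat U(A)-U(A)\le C(1+A)\delta$. So it suffices to find $s,A\ge0$ with
$$\Delta:=\theta\max\{L(s),h\}-\big(U(A)-L(s)\big)\ \ge\ C\big((1+\theta)e^s+A\big)\delta. \tag{4}$$
Put $\gamma=2C_0+2$.

*The case $G\le2\gamma$.* Here $\theta\le G/\lambda$ is bounded. By (2) and (3),
$$m\ge cC_1q/\theta\ge cC_1\theta^{-5}.$$
Take $s=A=0$. Proposition 2.2 gives $U(0)-L(0)\le Cq/m$, so $\Delta\ge\theta/2$ for large $C_1$. Since $\delta\le(cC_1)^{-1/5}\theta$, inequality (4) follows.

*The case $G>2\gamma$.* Set
$$M=\tfrac14\min\{\lambda,G\}\ge1,\qquad s=\ln M,\qquad A=s+G-\gamma,\qquad \mu=s+\ln m .$$
Write $\sigma=\rho-\tau$ and $b=\ln(C_1/1000)$. By (3), $\mu\ge\lambda+b$, and in particular $s\le\ln\mu$. Since $\theta\lambda\le G$, we have $(1+\theta)M\le G/2\le G-\gamma$. Using this and (2),
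$$\begin{aligned}U(A)-L(s)&\le(G-\gamma)(\rho-\sigma)+M\sigma+2C_0\rho+qe^{\gamma-G-\mu}\\&\le(G-1)\rho-\theta M\sigma+e^{\gamma-b}\theta/G.\end{aligned} \tag{5}$$
Proposition 2.3 and the monotonicity of $g(x)/x$ give
$$\theta L(s)\ge\frac{\mu-C}{\lambda}\,G\rho-\theta M\sigma-\theta e^{-\mu/3}.$$

Let $\epsilon=1/\min\{\mu,G\}$. If $b\ge C+1$, then
$$(1-\epsilon)\frac{\mu-C}\lambda\, G\ge G-1.$$
Indeed, for $\epsilon=1/G$ this follows from $\mu-C\ge\lambda$. For $\epsilon=1/\mu$ it follows from $(1-\epsilon)(\mu-C)\ge\mu-C-1\ge\lambda$. Since $\max\{L(s),h\}\ge(1-\epsilon)L(s)+\epsilon h$, we obtain
$$\theta\max\{L(s),h\}\ge(G-1)\rho-\theta M\sigma-\theta e^{-\mu/3}+\epsilon\theta h .$$
Subtracting (5) gives, for large $b$,
$$\Delta\ge\theta\left(\epsilon(h-e^{\gamma-b})-e^{-\mu/3}\right)\ge\frac\theta{2\mu}.$$
The right side of (4) is at most $CG\delta\le C\theta\mu^k(\mu e^{-\mu})^{1/5}$. As $\mu\ge b$, inequality (4) holds once $C_1$ is large enough. ∎

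**The high-precision branch: $\theta<q^{-1/4}$**

First draw $\lceil q^{1.1}\rceil$ samples, with empirical distribution $\hat P$, and put
$$\hat v=H_2(\hat P)/\max\{H(\hat P),h\}.$$
Then set
$$\ell=1+\frac{\ln q}{100},\qquad n=C_2\left(\frac q{\theta\ln q}+\frac{\hat v}{\theta^2}\right),$$
where $C_2$ is a large absolute constant. Compute $\hat T$ from a fresh Poisson sample, and output $\hat T/(1+\theta/4)$.

By Cauchy–Schwarz, $\mathbf E\|\hat P-P\|_1\le q^{-0.05}$. For $j=1,2$, the function $x\ln^j(1/x)$ is $O(\ln^2q)$-Lipschitz on $[q^{-2},1]$, and it is $O(q^{-2}\ln^2q)$ on $[0,q^{-2}]$. Hence
$$|H_j(\hat P)-H_j(P)|\le C\ln^2q\,\big(\|\hat P-P\|_1+1/q\big).$$
Except with probability $O(q^{-0.04})$, both errors are at most $0.1$. Since $H_2\ge H^2\ge h^2$, on this event $\hat v$ is within a constant factor of $H_2/H$.

On the same event, propositions 2.2 and 2.4 show that $\hat T$ has bias at most $C\theta/C_2$ as an estimator of $H$. Its variance is at most
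$$CH_2/n+Cq^{1.16}/n^2\le C\theta^2H/C_2 .$$
So for large $C_2$ and $q$, we have $|\hat T-H|\le\theta H/4$ with overall probability at least $9/10$. The output is then correct, because $(1+\theta/4)/(1-\theta/4)\le1+\theta$.

It remains to bound the cost. Always $\hat v=O(\ln^2q)$, so $\mathbf E\hat v=O(H_2/H)$. On $\mathcal P_q(k,K)$ we have $H_2/H\le\ln K$. Splitting the symbols at probability $q^{-2}$ also gives $H_2/H\le3\ln q$. The cost is therefore
$$O\left(\frac q{\theta\ln q}+\frac{\ln\min\{K,q\}}{\theta^2}\right).$$
If $\theta\le1/q$, the second term dominates. Otherwise (1) gives $\lambda\le2\ln q$, so $G=O(1)$ and $S\ge cq/(\theta\ln q)$. In both cases the cost is $O(\mathcal N)$. This proves the first part of theorem 1.4.

## 4 Lower bounds

We now prove the second part of theorem 1.4, and then the corollaries.

Call two random distributions $P_0,P_1$ on $q$ symbols an *$n$-hard pair* if, for some number $H^*$:

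- with probability at least $0.99$, $P_0\in\mathcal P_q(k,K)$ and $H(P_0)\le H^*$;
- with probability at least $0.99$, $H(P_1)>(1+\theta)H^*$;
- the laws of $n$ samples from $P_0$ and from $P_1$, averaged over the choice of the distribution, are within $0.1$ in total variation.

The effective alphabet size of $P_1$ is unrestricted.

**Lemma 4.1:** *If an $n$-hard pair exists, then every $\alpha$-procedure reads more than $n$ samples with probability at least $1/5$ on some $P\in\mathcal P_q(k,K)$.*

**Proof:** Let $E$ be the event that the procedure stops within $n$ samples with output at most $H^*$. Since $H^*\ge h$, a distribution satisfying the second condition lies in $\mathcal P_q$, and on it every correct output exceeds $H^*$. So $E$ has probability at most $1/3+0.01$ under $P_1$, and hence less than $0.45$ under $P_0$.

With probability at least $0.66$, the distribution $P_0$ satisfies the first condition and the output is at most $H^*$. Thus with probability more than $1/5$ it satisfies the first condition and more than $n$ samples are read. Averaging over $P_0$ finishes the proof. ∎

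**Proposition 4.2:** *If $\theta\ge1/q$ and $\lambda\ge C$, there is an $n$-hard pair with $n\ge cS$.*

This is proved in the Appendix. The second term of $\mathcal N$ needs only two fixed distributions.

**Lemma 4.3:** *Let $\kappa=\ln\min\{K,q\}$. If $\theta\le1/20$, there is a $\lfloor c\kappa/\theta^2\rfloor$-hard pair.*

**Proof:** Note that $\kappa\ge1$. Let $j=\lceil e^\kappa/3\rceil\le q-2$. Let $\Pi_r$ have two symbols of probability $(1-r)/2$ and $j$ symbols of probability $r/j$. Then $H(\Pi_0)=h$, and for $0<r\le1/7$,
$$\frac{d}{dr}H(\Pi_r)=\ln\frac{(1-r)j}{2r}\ge\kappa .$$
Take $r=\epsilon/\kappa$ for a constant $\epsilon\le1/25$. Then $\ln(j/r)\le\kappa(2+\ln(1/\epsilon))$. For small enough $\epsilon$ this gives $h\le H(\Pi_r)\le1$ and
$$H_k(\Pi_r)\le h^k+O\big(\epsilon\ln^k(1/\epsilon)\big)\kappa^{k-1}\le h\kappa^{k-1}.$$
So $\Pi_r\in\mathcal P_q(k,K)$.

For $r'=r+2\theta/\kappa\le1/7$ we have $H(\Pi_{r'})\ge H(\Pi_r)+2\theta>(1+\theta)H(\Pi_r)$. The Kullback–Leibler divergence of $\Pi_{r'}$ from $\Pi_r$ is at most
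$$\frac{(r'-r)^2}{r(1-r)}\le \frac{C\theta^2}\kappa.$$
Pinsker's inequality for the product measures completes the proof. ∎

**Proof of theorem 1.4, second part**

Every procedure has cost at least $1$. Together with the three statements above, this gives a lower bound of $cS$ when $\theta\ge1/q$, and of $c\kappa/\theta^2$ when $\theta\le1/20$. We check that outside these ranges the missing term is dominated by the other one.

If $\theta<1/q$, then $S\le e^\lambda\le q/\theta\le\kappa/\theta^2$.

If $\theta>1/20$, we use $\lambda+G\ge\ln(q/\theta)\ge\frac12\ln q$, which follows from (1) and $\theta<\log_2q$. It gives
$$\kappa/\theta^2\le40(\lambda+G)/\theta\le C(1+\lambda)^k\le C'S.\qquad ∎$$

**Proof of corollary 1.5**

For fixed $\theta$, equation (1) and $G\ge\theta\lambda$ give $G=\Theta(\ln q)$. Hence $\lambda+\theta g(\lambda)=Q+O(1)$. The function $x+\theta g(x)$ has slope at least $1$ and equals $Q$ at $\Lambda$, so $\lambda=\Lambda+O(1)$. Thus $S=\Theta(e^\Lambda/\Lambda^2)$. Since $\Lambda=\Omega(\sqrt{\ln q})$, the second term of $\mathcal N$ is negligible. ∎

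**Proof of corollary 1.7**

Here $\theta=\Theta(1-\alpha)$. For $K=\infty$, equation (1) reads $e^\lambda=(q(\lambda+1/\theta))^\alpha$. If $\theta\ge1/q$, then $\lambda=\Theta(\ln q)$ and $1+\min\{\lambda,G\}=\Theta(1+\theta\lambda)$. Therefore
$$S=\Theta\left(\frac{q^\alpha}{\theta\lambda^{2-\alpha}}\Big(1+\frac1{\theta\lambda}\Big)^{\alpha-1}\right).$$
The last factor lies in $[e^{-1/\lambda},1]$, because $1-\alpha\le\theta$. If $\theta<1/q$, both $S$ and the first term in the corollary are $O(\theta^{-2})$.

Finally, cutting the procedure off after $10C\mathcal N$ samples gives an estimator of fixed sample size. By Markov's inequality it succeeds with probability at least $0.8$. ∎

## References

[1] T. Batu, S. Dasgupta, R. Kumar, and R. Rubinfeld. The complexity of approximating the entropy. *SIAM J. Comput.*, 35, 2005.

[2] S. Bobkov and M. Ledoux. On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. *J. Funct. Anal.*, 156, 1998.

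[3] M. Brautbar and A. Samorodnitsky. Approximating the entropy of large alphabets. ECCC Report 84, 2005. Conference version: Approximating entropy from sublinear samples, *SODA*, 2007.

[4] D. Cohen, A. Kontorovich, A. Koolyk, and G. Wolfer. Dimension-free empirical entropy estimation. arXiv:2105.07408.

[5] P. Grassberger. Entropy estimates from insufficient samplings. arXiv:physics/0307138.

[6] T. Gur, M.-H. Hsieh, and S. Subramanian. Sublinear quantum algorithms for estimating von Neumann entropy. arXiv:2111.11139.

[7] Y. Han, J. Jiao, and T. Weissman. Adaptive estimation of Shannon entropy. arXiv:1502.00326.

[8] Y. Hao and A. Orlitsky. Data amplification: instance-optimal property estimation. arXiv:1903.01432.

[9] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory*, 61, 2015.

[10] O. C. Mesner. The harmonic entropy estimator: minimax optimality and semiparametric efficiency for infinite alphabets. arXiv:2505.20153.

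[11] A. Orlitsky, A. T. Suresh, and Y. Wu. Estimating the number of unseen species: a bird in the hand is worth $\log n$ in the bush. arXiv:1511.07428.

[12] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[13] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 40, 2011.

[14] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62, 2016.

## 5 Appendix

### 5.1 Proof of proposition 2.2

Write $\ln^+x=\max\{\ln x,0\}$. We first collect the properties of the kernel.

**Lemma 5.1:** *The following hold with absolute constants, uniformly in $\ell\ge1$.*

1. *$0<W(z)\le\phi(z)\le1/(1+cz)$.*
2. *$1-W(z)\le1-W(z)\phi(z)\le Cz$, and $W(z)\ge c$ for $z\le1$.*
3. *$|B(z)-\ln^+(1/z)|\le CW(z)$.*

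**Proof:** Since $x-x^3/6<\sin x<x$ for $x>0$, we have $0<\phi<1$. The function $(1/\phi(z)-1)/z$ is positive and continuous. It tends to $1/20$ at $0$ and to $1/6$ at infinity. Hence
$$\frac1{1+Cz}\le\phi(z)\le\frac1{1+cz}.$$
Together with $e^{-z}\le e^{-z/\ell}\le1$, this gives the first two claims.

For $z\ge1$,
$$0\le B(z)\le Ce^{-z/\ell}\int_z^\infty x^{-2}\,dx\le C'W(z).$$
For $z<1$, the difference $B(z)-\ln(1/z)=B(1)-\int_z^1\frac{1-W(x)}x\,dx$ is bounded, while $W(z)\ge c$. ∎

We have $H-T=\mathbf EB(Z)\ge0$ and $\mathbf E[1/Z]\le q/m$. So the bounds $L(s)\le H\le U(A)$ follow from the pointwise inequalities
$$W\cdot\big(s-e^s(1-\phi)-C_0\big)\ \le\ B\ \le\ AW\phi+e^{-A}/z+C_0W .$$

For the left inequality, use $s-e^sx\le\ln(1/x)$ with $x=1-\phi\ge c\min\{1,z\}$. This gives
$$W\cdot(s-e^s(1-\phi))\le\ln^+(1/z)+CW\le B+C'W.$$

For $z\ge1$ the right inequality follows from the third claim of the lemma. For $z<1$, use $\ln(1/z)\le A+e^{-A}/z$ to get
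$$\ln\frac1z\le AW\phi+\frac{e^{-A}}z+(1-W\phi)\ln\frac1z .$$
The last term is at most $Cz\ln(1/z)\le C'W$. Now apply the third claim again.

Finally, $W(z)\le C/z$ gives $\rho\le Cq/m$. Then $H\le U(0)$ gives $H-T\le Cq/m$. ∎

### 5.2 Proof of proposition 2.3

Let $Y^*=\min\{Y,\mu\}$, and write $W$ for $W(Z)$. The proof has three steps.

*Comparing $L(s)$ with $\mathbf EY^*$.* By lemma 5.1, $Y-B(Z)\ge\min\{Y,\ln m\}-CW$. If $Y\le\ln m$, this minimum is $Y^*$. Otherwise let $u=Y^*-\ln m\in[0,s]$. Then $Z\le e^{-u}\le1$, and
$$u-sW\le u(1-W)\le Cue^{-u}\le C'W .$$
In both cases $Y-B(Z)+sW\ge Y^*-CW$. Therefore
$$L(s)\ge\mathbf EY^*-C\rho-e^s(\rho-\tau). \tag{6}$$

*Comparing $Y^*$ with $W$.* Suppose $Y\ge\mu/2$. We claim that
$$(Y^*/\mu)^k\ge(1-C/\mu)W.$$
This is clear if $Y\ge\mu$. Otherwise put $v=\mu-Y\le\mu/2$, so that $Z=e^{v-s}\ge e^v/\mu$. With $c$ as in the first claim of lemma 5.1,
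$$\Big(1-\frac v\mu\Big)^{-k}\le1+\frac{Cv}\mu\le1+\frac{C'+ce^v}\mu\le\Big(1+\frac{C'}\mu\Big)(1+cZ)\le\frac{1+C'/\mu}W,$$
which proves the claim. If instead $Y<\mu/2$, then $W\le C/Z\le C\mu e^{-\mu/2}$.

Let
$$\chi(y)=y^k-kh^{k-1}y+(k-1)h^k.$$
By convexity $\chi\ge0$ on $[0,\infty)$. For $y\ge\mu/2$ we have $\chi(y)\ge(1-C/\mu)y^k$. Also $Y^*/\mu\ge(Y^*/\mu)^k$. Taking expectations,
$$\min\left\{\frac{\mathbf EY^*}\mu,\ \frac{\mathbf E\chi(Y^*)}{\mu^k}\right\}\ge\Big(1-\frac C\mu\Big)\rho-C\mu e^{-\mu/2}. \tag{7}$$

*Using the effective alphabet size.* We show that $\mathbf EY^*$ is at least $g(\mu)$ times the left side of (7). If $g(\mu)=\mu$ this is immediate, so assume $D<\mu^{k-1}$.

The hypotheses $H_k\le(D+h^{k-1})H$ and $H\ge h$ give
$$\mathbf E[\chi(Y)-DY]\le-(k-1)h^{k-1}(H-h)\le0 .$$
For $y\ge\mu$ we have $\chi'(y)\ge\mu^{k-1}>D$. So truncating $Y$ at $\mu$ cannot increase $\chi(Y)-DY$. Hence $\mathbf EY^*\ge\mathbf E\chi(Y^*)/D$, as required.

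Now substitute in (6). The term $C\rho$ is at most $(C/\mu)g(\mu)\rho$. The term $C\mu g(\mu)e^{-\mu/2}$ is at most $e^{-\mu/3}$ for large $\mu$. ∎

### 5.3 Proof of proposition 2.4

The symbol counts $N_a$ are independent Poisson variables with means $np_a$. Let $N$ be Poisson with mean $y$. For a sequence $(f_j)_{j\ge0}$, put $F(0)=0$ and $F(j)=jf_{j-1}$. Then $\mathbf EF(N)=y\,\mathbf Ef_N$, so
$$\frac1n\sum_aF(N_a)\quad\text{is unbiased for}\quad\sum_ap_a\,\mathbf Ef_{N_a}. \tag{8}$$
We give one sequence for each of the three functionals.

*The estimators $\hat\rho$ and $\hat\tau$.* Let
$$u_j=\frac{6(-\ell)^jj!}{(2j+3)!},\qquad v_j=\sum_{i=0}^j\binom jiu_iu_{j-i}.$$
The sine series gives $\phi(\ell y)=\sum_ju_jy^j/j!$, and hence $\phi(\ell y)^2=\sum_jv_jy^j/j!$. Thus
$$\mathbf Eu_N=W(\ell y),\qquad \mathbf Ev_N=W(\ell y)\phi(\ell y).$$
Through (8), these sequences define $\hat\rho$ and $\hat\tau$. Since $(2j+3)!\ge6(j!)^2$,
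$$|u_j|\le\frac{\ell^j}{j!},\qquad|v_j|\le\frac{\ell^j}{j!}\sum_i\binom ji^2\le\frac{(4\ell)^j}{j!}.$$

*The estimator $\hat T$.* Let $E_1(y)=\int_y^\infty e^{-x}x^{-1}dx$ and $\beta_j=\sum_{i>j}u_i/i$. We integrate term by term, which is justified by $\sum_i|u_i|<\infty$:
$$B(\ell y)=\int_y^\infty\frac{e^{-x}\phi(\ell x)}x\,dx=E_1(y)+\sum_{i\ge1}\frac{u_i}i\Pr(N<i)=E_1(y)+\mathbf E\beta_N .$$
Let $\psi_j=\sum_{i=1}^j1/i-\gamma_E$, where $\gamma_E$ is Euler's constant. Then $\mathbf E\psi_N=\ln y+E_1(y)$, because both sides have derivative $(1-e^{-y})/y$ and tend to $-\gamma_E$ as $y\to0$.

Consequently the sequence $t_j=\ln n-\psi_j-\beta_j$ satisfies
$$\mathbf Et_{N_a}=\ln(1/p_a)-B(mp_a).$$
Through (8), it defines $\hat T$.

*The variances.* We use the Poincaré inequality for the Poisson law (see [2]):
$$\mathrm{Var}\,F(N)\le y\,\mathbf E\big(F(N+1)-F(N)\big)^2 .$$
For each of the sequences $u,v,\beta$ we have $|F|\le e^{8\ell}$. So $\mathrm{Var}\,F(N)\le e^{16\ell}\min\{4y,1\}$. Summing over the symbols gives the second term of the proposition.

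For the sequence $\ln n-\psi_j$ we have
$$F(j+1)-F(j)=\ln n-\psi_j-\mathbf 1_{j\ge1}=\ln\frac n{j+1}+O(1).$$
We bound the mean square of this logarithm at $j=N_a$, using $(\ln^+x)^2\le x$. Its negative part has mean square at most $\mathbf E(N_a+1)/n\le2$. Its positive part is at most $\ln n$. The positive part is also at most
$$\ln\frac1{p_a}+\ln^+\frac{np_a}{N_a+1},$$
and the last term has mean square at most $\mathbf E\frac{np_a}{N_a+1}\le1$. Summing with weights $np_a/n^2$ gives the first term of the proposition.

Finally, $\hat T$ is the difference of the estimators given by $\ln n-\psi_j$ and by $\beta_j$. Its variance is at most twice the sum of theirs. ∎

### 5.4 Proof of proposition 4.2

The construction rests on the following lemma, which we prove at the end.

**Lemma 5.2:** *Let $d\ge1$ be an integer and $0<\eta\le1/8$. There are random variables $\xi_0\in[\eta,d^2]$ and $\xi_1\in\{0,1,4,\dots,d^2\}$, each taking finitely many values, whose first $d$ moments agree. They satisfy $\Pr(\xi_1=j^2)\le2\eta/j^2$ for $j\ge1$. In particular $\Pr(\xi_1=0)\ge1-4\eta$.*

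Let $b\ge4$ be a large constant depending on $k$. We assume that $\lambda$ is large in terms of $b$ and $k$. The notation $o(\cdot)$ refers to $\lambda\to\infty$, uniformly in $q$, $K$ and $\theta$. Constants written $C$ do not depend on $b$.

**Parameters**

Set
$$r=\min\left\{\theta,\frac h{g(\lambda-b)}\right\},\qquad\mu=\lambda-2b,\qquad\eta=\frac1{8(1+\min\{\lambda,G\})},\qquad d=\lceil\lambda\rceil,$$
$$x_0=e^{-\mu},\qquad x_1=\frac r{q-2},\qquad\bar x=\frac{2d^2x_0}\eta .$$
The definition of $g$ gives
$$r(\mu+b)\le h,\qquad r(\mu+b)^k\le hD. \tag{9}$$
Since $g(\lambda)/g(\lambda-b)\le(\lambda/(\lambda-b))^k\le1/h$, we have $r(1+G)\le2\theta$. Together with (1), this yields
$$\ln(x_0/x_1)\ge G+2b-1. \tag{10}$$

We also have
$$r\ge ce^{-\lambda/2}. \tag{11}$$
Indeed, $h/g(\lambda-b)\ge c\lambda^{-k}$. If $G\ge1$, then $\theta\ge1/g(\lambda)\ge c\lambda^{-k}$. If $G<1$, then (1) and $q\ge1/\theta$ give $e^\lambda\ge c\theta^{-2}$.

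For $i=0,1$ let
$$X_i=x_1+x_0\xi_i/\eta.$$
These variables take values in $[x_1,\bar x]$, and their first $d$ moments agree. Moreover $\mu/2\le\ln(1/X_0)\le\mu$.

Let $\Gamma=\mathbf E\ln(1/X_1)-\mathbf E\ln(1/X_0)$. By lemma 5.2,
$$\Gamma\ge\mathbf E\ln\frac{x_0}{X_1}\ge(1-4\eta)\ln\frac{x_0}{x_1}-\sum_{j\ge1}\frac{2\eta}{j^2}\ln\Big(1+\frac{j^2}\eta\Big).$$
The sum is bounded by an absolute constant, since $\eta\ln(1+j^2/\eta)\le\ln(1+j^2)$. Also $4\eta\le1/2$ and $4\eta G\le1+G/\lambda$. So for large $b$, inequality (10) gives
$$\Gamma\ge(1-1/\lambda)G+6. \tag{12}$$

**The two distributions**

For $i=0,1$ we choose weights $w_1,\dots,w_q$ and let $P_i=w/\Sigma$, where $\Sigma=\sum_aw_a$.

The weights $w_3,\dots,w_q$ are independent. Each equals $x$ with probability $(x_1/x)\Pr(X_i=x)$, and equals $0$ with the remaining probability. Thus, whenever $f(0)=0$,
$$\mathbf E\sum_{a\ge3}f(w_a)=r\,\mathbf E\big[f(X_i)/X_i\big]. \tag{13}$$

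The first two weights are $w_1=(1-r)t$ and $w_2=(1-r)(1-t)$, for both values of $i$. Let $H_{\rm bin}$ denote the binary entropy. We choose $t\in[0,1/2]$ so that
$$(1-r)H_{\rm bin}(t)+(1-r)\ln\frac1{1-r}+r\,\mathbf E\ln\frac1{X_0}=h+r. \tag{14}$$
Such a $t$ exists by continuity. The middle term lies in $[0,r]$, so at $t=0$ the left side is at most $r+r\mu\le r+h$. At $t=1/2$ it is at least $h-rh+r\mu/2\ge h+r$.

Equation (14) implies $H_{\rm bin}(t)\ge h-r\mu$. By Pinsker's inequality, $2(t-1/2)^2\le r\mu$. The function
$$t\ln^k\frac1t+(1-t)\ln^k\frac1{1-t}$$
is bounded, symmetric about $1/2$, and smooth near $1/2$. It is therefore at most $h^k+C(t-1/2)^2$. Scaling the two weights by $1-r$ adds $O(r)$, so
$$\sum_{a\le2}w_a\ln^k(1/w_a)\le h^k+Cr\mu. \tag{15}$$

For $j\in\{0,1,k\}$ let $R_j=\sum_{a\ge3}w_a\ln^j(1/w_a)$. By (13), $\mathbf ER_j=r\,\mathbf E\ln^j(1/X_i)$. By (13) and (11),
$$\mathrm{Var}\,R_j\le r\,\bar x\ln^{2j}(1/\bar x)\le re^{-0.9\lambda}\le Cr^2e^{-0.4\lambda}.$$
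So with probability $1-o(1)$, all three sums are within $re^{-\lambda/8}$ of their means. In the next two steps we work on this event. There $\Sigma=1+O(re^{-\lambda/8})$, and we use the identity
$$H(P_i)=\Sigma^{-1}\sum_aw_a\ln(1/w_a)+\ln\Sigma .$$
Put $H^*=h+2r$.

**The first condition**

By (14), $H(P_0)=h+r+o(r)$, which lies in $[h,H^*]$. By (15),
$$\sum_aw_a\ln^k(1/w_a)\le h^k+r\mu^k+Cr\mu.$$
This sum is $O(\lambda^k)$, so normalizing the weights changes it by $O(re^{-\lambda/8}\lambda^k)=o(r)$. Taking $b$ large and using (9),
$$H_k(P_0)\le h^k+r(\mu+b)^k\le h^k+hD\le H(P_0)\ln^{k-1}K .$$
Thus $P_0\in\mathcal P_q(k,K)$.

**The second condition**

For $i=1$ we have $\sum_aw_a\ln(1/w_a)=h+r+r\Gamma+o(r)$. Hence, by (12),
$$H(P_1)\ge h+(1-1/\lambda)r\Gamma\ge H^*+r+(1-2/\lambda)rG .$$
If $r=\theta$, then $r>\theta H^*$, because $H^*<1$. Otherwise $r=h/g(\lambda-b)$, and so $rG\ge\theta h\lambda/(\lambda-b)$. By (9) and $b\ge4$,
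$$(1-2/\lambda)rG\ge\theta h\left(1+\frac{b-2}{\lambda-b}\right)\ge\theta(h+2r).$$
In both cases $H(P_1)>(1+\theta)H^*$.

**The third condition**

Let $n=\lfloor d/(200\bar x)\rfloor$. Then $n\ge ce^{-2b}S$. Given the weights, draw independent Poisson counts $N_a$ with means $4nw_a$. After averaging over the weights, the counts are still independent. The laws of $N_1$ and $N_2$ do not depend on $i$.

Put $y_i=4nX_i$, so that $0\le y_i\le d/50$. For $a\ge3$ and $j\ge0$,
$$\Pr(N_a=j+1)=\frac{4nx_1}{(j+1)!}\,\mathbf E\big[e^{-y_i}y_i^j\big]=\frac{4nx_1}{(j+1)!}\sum_{l\ge0}\frac{(-1)^l}{l!}\,\mathbf Ey_i^{j+l}.$$
The terms with $j+l\le d$ are the same for $i=0$ and $i=1$. The total variation distance between the two laws of $N_a$ is at most the sum of the absolute differences at the positive integers. It is therefore at most
$$4nx_1\sum_{j+l>d}\frac{(d/50)^{j+l}}{j!\,l!}=4nx_1\sum_{u>d}\frac{(d/25)^u}{u!}\le4nx_1\sum_{u>d}\Big(\frac e{25}\Big)^u\le4nx_1\,9^{-d}.$$
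Summing over $a$, the two count vectors are within $4nr\,9^{-d}\le(e/9)^\lambda=o(1)$ in total variation.

List the counted symbols in uniformly random order. Given the weights and the length of the list, its entries are independent samples from $P_i$. Given the weights, the length is Poisson with mean at least $4n(1-r)\ge2n$, so it is at least $n$ with probability $1-o(1)$. Hence the laws of $n$ samples from $P_0$ and from $P_1$ are within $o(1)$, and the pair is $n$-hard. ∎

**Proof** (of lemma 5.2): Lagrange interpolation at the points $0,1,4,\dots,d^2$ gives weights $\omega_j$ such that
$$f(\eta)=\sum_{j=0}^d\omega_jf(j^2)$$
for every polynomial $f$ of degree at most $d$. Here $\omega_0=\prod_{i=1}^d(1-\eta/i^2)>0$. For $j\ge1$,
$$|\omega_j|\le\frac\eta{j^2}\prod_{\substack{1\le i\le d\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac\eta{j^2}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac{2\eta}{j^2}.$$
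Write $\delta_x$ for the unit mass at $x$. The two positive measures
$$\delta_\eta+\sum_{\omega_j<0}|\omega_j|\,\delta_{j^2}\qquad\text{and}\qquad\sum_{\omega_j>0}\omega_j\,\delta_{j^2}$$
have equal moments of orders $0,\dots,d$. Their common total mass is at least $1$. Dividing by it gives the laws of $\xi_0$ and $\xi_1$. ∎
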